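# Stochastic Approximation with Errors in Both Variables: Function Values Beat Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a smooth, strongly convex function on $\mathbb R^d$ when a measurement requested at $\theta_t$ is actually made at $\theta_t+\xi_t$. The error $\xi_t$ is not observed. It has zero mean and finite variance, and its law is otherwise unknown. Suppose first that the readings also carry Gaussian errors. We show that the best possible error after $n$ measurements of the *gradient* is of order $(\log n)^{-1/2}$, whereas after $n$ measurements of the *function value* it is of order $(\log n)^{-3/4}$. Measuring both does not improve the latter rate. Thus the usual ranking of Robbins–Monro and Kiefer–Wolfowitz measurements is reversed. Next we suppose that values are read exactly, and permit the variance bound $M_t^2\ge1$ on $\xi_t$ to grow. We determine the best error up to constants that do not depend on $d$, and show that almost sure convergence is achievable if and only if $\sum_t M_t^{-(d+2)}=\infty$. Finally, we apply our methods to finding the fixed point of a contraction.

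## 1. Introduction

### 1.1. Background

Stochastic Approximation (SA) offers two classical ways to minimize a function $J$. The method of Robbins and Monro [16] uses noisy gradients. The method of Kiefer and Wolfowitz [11] forms difference quotients from noisy values. Karandikar and Vidyasagar [9] treat both in one framework, in which a difference quotient is a stochastic gradient with a bias and a growing variance. In that framework, values are an inferior substitute for gradients.

This paper is prompted by the form in which the quotient is written in [9, Eq. (2.3)], namely
$$h_{t+1}=\frac{J(\theta_t+c_t\Delta+\xi^+_{t+1})-J(\theta_t-c_t\Delta+\xi^-_{t+1})}{2c_t},\tag{1.1}$$
with errors of zero mean and finite variance. Here the errors lie *inside the argument* of $J$. The surrounding discussion in [9] concerns errors added to the values, and presumably those are intended. But (1.1) as written describes a real situation: a dose or an actuator position can be requested, but cannot be set exactly.

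For identically distributed errors, the mean of (1.1) is a difference quotient of $\bar J(\theta)=EJ(\theta+\xi)$, which in general has the wrong minimizer. For example, let $J(x)=Lx^2/2$ for $x\ge0$ and $J(x)=\ell x^2/2$ for $x<0$, where $0<\ell<L$. Then $\bar J'(0)=(L-\ell)E|\xi|/2$, which is positive unless $\xi=0$.

We therefore ask how accurately *any* algorithm can locate the minimizer of $J$ from such measurements, and whether values are still inferior to gradients.

### 1.2. Problem Formulation

Throughout, $\|\cdot\|$ is the Euclidean norm, $B(x,r)$ is a closed ball, $|A|$ is the volume of $A$, and $\mathbf e$ is the first coordinate vector.

**Objective Function.** Fix known constants $0<\ell<L$.

**(J)** The function $J:\mathbb R^d\to\mathbb R$ is $\ell$-strongly convex, $\nabla J$ is $L$-Lipschitz, and the minimizer satisfies $\|\theta^*\|\le1$. The minimum value $J^*$ is unknown.

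Apart from $\|\theta^*\|\le1$, our algorithms use only one or the other of the following consequences, in which $f=\nabla J$:
$$\tfrac\ell2\|x-\theta^*\|^2\le J(x)-J^*\le\tfrac L2\|x-\theta^*\|^2,\tag{1.2}$$
$$\ell\|x-\theta^*\|\le\|f(x)\|\le L\|x-\theta^*\|.\tag{1.3}$$
Hence the upper bounds also cover the nonconvex Polyak–Łojasiewicz functions of [9], provided the minimizer is unique; see [10].

**Errors.** There are two error sequences, independent of each other.

**(N1)** The argument errors $\xi_t\in\mathbb R^d$ are independent, with $E\xi_t=0$ and $E\|\xi_t\|^2\le M_t^2$. The constants $M_t$ are known. The laws are unknown and may vary with $t$.

**(N2)** The reading errors $\zeta_t$ are independent with law $N(0,\sigma^2I)$, where $\sigma>0$ is known.

**Measurements.** We consider four models.

- **(G)** $Y_t=\nabla J(\theta_t+\xi_t)+\zeta_t$.
- **(V)** $Y_t=J(\theta_t+\xi_t)+\zeta_t$.
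- **(VG)** $Y_t=(J,\nabla J)(\theta_t+\xi_t)+\zeta_t$.
- **(V0)** $Y_t=J(\theta_t+\xi_t)$, as in (1.1).

**Objective of the Analysis.** An algorithm chooses $\theta_t$ as a measurable function of $Y_1,\dots,Y_{t-1}$ and a random seed that is independent of the errors. After $n$ measurements it returns an estimate $\hat\theta_n$. The *minimax error* $e_n$ of a model is the infimum of those $\epsilon$ for which some algorithm achieves
$$\Pr\{\|\hat\theta_n-\theta^*\|>\epsilon\}\le 1/4$$
for every $J$ satisfying (J) and all error laws satisfying (N1).

### 1.3. Contributions of the Paper

The main result is the second row of the following table, in which $d$ and the variances are fixed. The first row is classical; see [14] for values.

| Errors in | Gradients | Values |
|---|---|---|
| reading only | $n^{-1/2}$ | $n^{-1/4}$ |
| argument and reading | $(\log n)^{-1/2}$ | $(\log n)^{-3/4}$ |

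Thus accuracy $\epsilon$ requires $\exp(\Theta(\epsilon^{-2}))$ gradients, but only $\exp(\Theta(\epsilon^{-4/3}))$ values.

For (V0) with $M_t\ge1$, we show that $e_n$ is of order $\min\{1,(\sum_{t\le n}M_t^{-(d+2)})^{-1/(d+2)}\}$. If $M_t=t^\delta$, then convergence is achievable exactly when $\delta\le1/(d+2)$. By comparison, the theorems in [9] for additive errors permit every $\delta<1/2$.

In each of these results, the upper bound holds for unknown laws of $\xi_t$, while the lower bound holds even for known Gaussian laws.

### 1.4. Scope and Organization of the Paper

Section 2 reviews earlier work and states two elementary lemmas. Section 3 treats (G), (V) and (VG). Section 4 treats (V0), and Section 5 treats fixed point problems. Our concern is the information contained in the measurements, and no claim is made about practical efficiency.

## 2. Errors in the Argument

### 2.1. Historical Review

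Errors in a controlled variable are named after Berkson [1]. The closest earlier work in SA is that of Dupač and Král [5]. They describe the limiting behavior of the scalar Robbins–Monro procedure when the prescribed levels are realized with errors of constant or vanishing variance. Their subject is one particular recursion, rather than the limits on all algorithms. In robust optimization [2], the smoothed function $\bar J$ is commonly accepted as the objective.

Ramdas et al. [15] obtain minimax rates for actively learning a scalar threshold under uniform Berkson errors. They impose a symmetry condition under which smoothing does not move the threshold. No such condition is imposed here.

In nonparametric Berkson regression [4, 12], the mean response is deconvolved, and Gaussian errors lead to logarithmic rates, as they do in density estimation [6]. We do not deconvolve the argument error at all. Instead we average the query points with weights that depend on the readings. The weights are deconvolution kernels in the sense of [17]. Averaging the best query points is also a known device in noise-free optimization [13].

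The endpoint of a distribution observed with Gaussian errors is estimated in [3, 7] to accuracy $(\log n)^{-1/2}$, up to a factor $\log\log n$. Under (1.2), that resolution in $J$ corresponds to only about $(\log n)^{-1/4}$ in $\theta$. We need resolution $(\log n)^{-3/2}$, and obtain it from the Fourier transform of the Kaiser window [8]. Oscillating perturbations of opposite signs are a standard source of lower bounds [3]. Ours must have a frequency that increases away from the minimizer.

To our knowledge, the minimax error has not previously been determined for any of the four models.

### 2.2. Two Basic Lemmas

**Lemma 2.1.** *Suppose $\theta$ has density $q$ and is independent of $\xi$, and that $f$ vanishes wherever $q$ does. Then, provided the integrals converge absolutely,*
$$E\Big[\psi(\theta+\xi)\frac{f(\theta)}{q(\theta)}\Big]=\int\psi(x)\,Ef(x-\xi)\,dx .$$

*Proof.* Condition on $\xi$ and substitute $x=\theta+\xi$. ∎

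If $E\xi=0$, the choices $f(\theta)=\theta$ and $f=1$ yield $\int x\psi$ and $\int\psi$, whatever the law of $\xi$. Their ratio is close to $\theta^*$ if $\psi$ is concentrated near $\theta^*$. All of our algorithms rest on this observation.

The lower bounds use the standard two-point method [18, Chapter 2].

**Lemma 2.2.** *Consider two problem instances whose solutions are a distance $\Delta$ apart. Let $P^0_{t,\theta},P^1_{t,\theta}$ be the laws of $Y_t$ given $\theta_t=\theta$. Suppose that*
$$\sum_{t\le n}\sup_\theta \mathrm{TV}(P^1_{t,\theta},P^0_{t,\theta})\le\frac14\quad\text{or}\quad\sum_{t\le n}\sup_\theta\chi^2(P^1_{t,\theta},P^0_{t,\theta})\le\frac18 .$$
*Then no algorithm has error less than $\Delta/2$ with probability at least $3/4$ in both instances. Hence $e_n\ge\Delta/2$.*

*Proof.* The two joint laws of the seed and the measurements are within $1/4$ in total variation. In the first case this follows by coupling the measurements one at a time. In the second it follows from the chain rule for relative entropy, the bound $\mathrm{KL}\le\chi^2$, and Pinsker's inequality. The two success events are disjoint, so their probabilities in the respective instances sum to at most $5/4$. ∎

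## 3. Errors in Both Variables

### 3.1. Rates of Convergence

**Theorem 3.1.** *Suppose that (N1) holds with $M_t=M>0$ for all $t$, and that (N2) holds. Then we have the following conclusions.*

1. *$e_n(\mathrm G)=\Theta((\log n)^{-1/2})$ as $n\to\infty$.*
2. *There are constants $c,C>0$, depending only on $d$ and $L/\ell$, such that for all sufficiently large $n$,*
$$c\sqrt{\sigma/\ell}\,(\log n)^{-3/4}\le e_n(\mathrm{VG})\le e_n(\mathrm V)\le C\sqrt{\sigma/\ell}\,(\log n)^{-3/4}.$$

In Item 2, the constant $M$ affects only how large $n$ must be.

The gap has a simple source. The point $0$ is interior to the range of $\nabla J$, whereas $J^*$ is an *endpoint* of the range of $J$. A weight applied to $J$ may be enormous to the left of $J^*$ without causing any bias. This freedom permits it to be much narrower on the right.

The upper and lower bounds are proved in the next two subsections. There, "large $n$" means larger than a number depending only on $d,\ell,L,M,\sigma$.

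### 3.2. Upper Bounds

Divide the measurements by $\sigma$. This sets $\sigma=1$ and replaces $\ell,L$ by $\ell/\sigma,L/\sigma$. Write $Y_t=F(\theta_t+\xi_t)+\zeta_t\in\mathbb R^k$, and put $m=d+1$.

Call $\psi:\mathbb R^k\to\mathbb R$ a *kernel* if there is a random pair $(\Gamma,T)\in\mathbb C\times\mathbb R^k$ such that
$$\psi(y)=E[\Gamma e^{i\langle T,y\rangle}],\qquad|\Gamma|e^{\|T\|^2/2}\le n^{1/4}.\tag{3.1}$$
Then $\tilde\psi(y):=\operatorname{Re}E[\Gamma e^{\|T\|^2/2+i\langle T,y\rangle}]$ satisfies $E\tilde\psi(y+\zeta_t)=\psi(y)$.

Draw the $\theta_t$ independently and uniformly from $\mathcal D=B(0,\log n)$. For $a\in\mathbb R^k$, define
$$\hat u(a)=\frac{|\mathcal D|}{n}\sum_{t=1}^n\tilde\psi(Y_t-a),\qquad\hat w(a)=\frac{|\mathcal D|}{n}\sum_{t=1}^n\theta_t\,\tilde\psi(Y_t-a).$$

Fix $c_0\in(0,1]$. Let $\rho$ depend on $n$ in such a way that $\rho\to0$ and $\rho\log n\to\infty$. Put $u_0=c_0|B(0,c_0\rho)|/4$. Call $a$ *admissible* if
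$$0\le\psi(F(x)-a)\le\min\{1,(\rho/\|x-\theta^*\|)^{2m}\}\quad\text{for all }x .$$
Call it *central* if, in addition, $\psi(F(x)-a)\ge c_0$ on $B(\theta^*,c_0\rho)$.

**Lemma 3.2.** *For large $n$, with probability at least $3/4$, the following hold simultaneously for all admissible $a$.*

1. *If $a$ is central, then $\hat u(a)\ge u_0$.*
2. *If $\int\psi(F(x)-a)\,dx\le u_0/2$, then $\hat u(a)<u_0$.*
3. *If $\hat u(a)\ge u_0$, then $\|\hat w(a)/\hat u(a)-\theta^*\|\le C\rho$, where $C$ depends only on $d$ and $c_0$.*

*Proof.* Let $u=E\hat u$ and $w=E\hat w$. For fixed $T$, the averages over $t$ of $e^{i\langle T,Y_t\rangle}$ and $\theta_te^{i\langle T,Y_t\rangle}$ have standard deviations at most $n^{-1/2}$ and $n^{-1/2}\log n$. The shift $a$ only multiplies them by a number of modulus one. So (3.1) gives
$$E\sup_a\big(|\hat u(a)-u(a)|+\|\hat w(a)-w(a)\|\big)\le|\mathcal D|(1+\log n)\,n^{-1/4}.$$
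For large $n$, Markov's inequality shows that the supremum is at most $n^{-1/8}$ with probability at least $3/4$. We work on this event, and note that $n^{-1/8}=o(\rho^{d+1})$.

By Lemma 2.1,
$$u(a)=\frac1n\sum_t\int\psi(F(x)-a)\Pr\{x-\xi_t\in\mathcal D\}\,dx .$$
The probability is at least $1/2$ when $\|x\|\le2$ and $n$ is large. Hence $u(a)\ge2u_0$ for central $a$, which proves Item 1. Bounding the probability by one proves Item 2.

Since $E\xi_t=0$, we have
$$\|E[\xi_t1_{\mathcal D}(x-\xi_t)]\|=\|E[\xi_t1_{\mathcal D^c}(x-\xi_t)]\|\le\frac{E[\|\xi_t\|\,\|x-\xi_t\|]}{\log n}\le\frac{M(\|x\|+M)}{\log n}.$$
For large $n$ this is at most $\|x-\theta^*\|+\rho$, for all $x$. Now apply Lemma 2.1 with $f(\theta)=(\theta-\theta^*)1_{\mathcal D}(\theta)$. Because $2m>d+1$, it gives
$$\|w(a)-\theta^*u(a)\|\le\int\psi(F(x)-a)(2\|x-\theta^*\|+\rho)\,dx\le C_d\,\rho^{d+1}.$$
Therefore $\|\hat w(a)-\theta^*\hat u(a)\|\le C_d\rho^{d+1}+n^{-1/8}$. Dividing by $\hat u(a)\ge u_0$ proves Item 3. ∎

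Write $\operatorname{sinc}z=(\sin z)/z$. The function $\operatorname{sinc}\sqrt z$ is entire, and $\operatorname{sinc}\ge1/2$ on $[0,\sqrt3]$. The next lemma supplies the narrow one-sided kernel.

**Lemma 3.3.** *Suppose $W:=\sqrt{\log n/(8m(m+1))}\ge1$, and let $h=W^{-3}$. Then*
$$\psi(y)=\operatorname{sinc}^{2m}\!\big(W\sqrt{y(y+2W)}\big)$$
*is a kernel on $\mathbb R$. It satisfies $\psi\ge4^{-m}$ on $[0,h]$, and $0\le\psi(y)\le\min\{1,(h/(2y))^m\}$ for $y\ge0$.*

*Proof.* If $S$ is uniform on the unit sphere of $\mathbb R^3$, then $Ee^{i(z_1S_1+z_2S_2)}=\operatorname{sinc}\sqrt{z_1^2+z_2^2}$ for real $z_1,z_2$. By analytic continuation the same holds for complex $z_1,z_2$. Take $z_1=W(y+W)$ and $z_2=-iW^2$, and let $X$ be the sum of $2m$ independent copies of $S$. This gives the representation in (3.1), with
$$T=WX_1,\qquad\Gamma=e^{W^2(X_2+iX_1)}.$$
Moreover, $|\Gamma|e^{T^2/2}\le e^{(2m+2m^2)W^2}=n^{1/4}$.

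Finally, $W^2y(y+2W)$ is at least $2y/h$ for $y\ge0$, and is at most $3$ on $[0,h]$. The two stated bounds follow. ∎

*Proof of the upper bounds in Theorem 3.1.* For (G), take $\psi(y)=\prod_{i=1}^d\operatorname{sinc}^{2m}(Wy_i)$ with $W^2=\log n/(8dm^2)$. This is the characteristic function of a vector $T$ with coordinates in $[-2mW,2mW]$, so it is a kernel. By (1.3), the point $a=0$ is central for
$$\rho=\sqrt d/(\ell W),\qquad c_0=\min\{4^{-md},\ell/(L\sqrt d)\}.$$
By Lemma 3.2, the estimate $\hat w(0)/\hat u(0)$ has error $O((\log n)^{-1/2})$.

For (V), take the kernel of Lemma 3.3, with
$$\rho=\sqrt{h/\ell},\qquad c_0=\min\{4^{-m},\sqrt{\ell/L}\}.$$
By (1.2), every $a\le J^*$ is admissible, and every $a\in[J^*-h/2,J^*]$ is central. Let $\hat a$ be the smallest point of the grid $(h/2)\mathbb Z$ at which $\hat u\ge u_0$. Return $\hat w(\hat a)/\hat u(\hat a)$, or return $0$ if there is no such point.

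By dominated convergence, $\int\psi(J(x)-a)\,dx\to0$ as $a\to-\infty$. So Items 1 and 2 of Lemma 3.2 show that $\hat a$ exists and that $\hat a\le J^*$. By Item 3, the error is at most $C\rho=C\ell^{-1/2}W^{-3/2}$. Restoring $\sigma$ gives the stated bound. The inequality $e_n(\mathrm{VG})\le e_n(\mathrm V)$ holds because the gradients can be discarded. ∎

### 3.3. Lower Bounds

**Lemma 3.4.** *Let $\alpha\in\{0,1\}$, $v\ge1$, $\omega\ge\max\{2,\alpha v^3\}$, and*
$$\Psi(z)=\omega z+\alpha vz^3/3 .$$
*Let $F(z,\varphi)=F_0(z)+F_1(z)\sin\varphi+F_2(z)\cos\varphi$. Suppose the $F_i$ are $\mathbb C^k$-valued, holomorphic near the strip $|\operatorname{Im}z|\le v$, and real on $\mathbb R$, and that $F_1,F_2$ are bounded on $\mathbb R$. Suppose also that, for real $x,\varphi$ and $0\le u\le v$,*
$$\tfrac12\|\operatorname{Im}F(x+iu,\varphi)\|^2\le\alpha x^2u^2+b .$$
*Let $X\sim N(\theta,s^2)$ and $\zeta\sim N(0,I_k)$ be independent. Then, for every $\theta\in\mathbb R$, the total variation distance between the laws of $F(X,\Psi(X))+\zeta$ and $F(X,\Psi(X)+\pi)+\zeta$ is at most*
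$$4\exp\big(b+v^2/(2s^2)-2\omega v/3\big).$$

*Proof.* Let $\phi_s$ and $\phi$ be the densities of $N(0,s^2)$ and $N(0,I_k)$, extended holomorphically. Fix $y\in\mathbb R^k$ and put
$$H(z,\varphi)=\phi_s(z-\theta)\,\phi(y-F(z,\varphi)),\qquad H_j(z)=\frac1{2\pi}\int_0^{2\pi}H(z,\varphi)e^{-ij\varphi}\,d\varphi .$$
For real $x$ we have $|\partial_\varphi^2H(x,\varphi)|\le C\phi_s(x-\theta)$. So the Fourier series of $H$ may be integrated term by term, and the two densities at $y$ differ by
$$\int\big[H(x,\Psi(x))-H(x,\Psi(x)+\pi)\big]dx=2\sum_{j\text{ odd}}I_j(y),\qquad I_j(y)=\int H_j(x)e^{ij\Psi(x)}dx .$$
Since $I_{-j}=\overline{I_j}$, it suffices to consider $j\ge1$. For $z=x+iu$ with $0\le u\le v$,
$$\operatorname{Im}\Psi(z)=\omega u+\alpha vx^2u-\alpha vu^3/3\ge\tfrac23\omega u+\alpha x^2u^2 .$$
Also $|\phi(w)|=\phi(\operatorname{Re}w)e^{\|\operatorname{Im}w\|^2/2}$, and similarly for $\phi_s$. Hence
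$$|H(z,\varphi)e^{ij\Psi(z)}|\le\phi_s(x-\theta)\,\phi(y-\operatorname{Re}F(z,\varphi))\,\exp\big(b+v^2/(2s^2)-2j\omega u/3\big).$$
This bound tends to zero as $|x|\to\infty$, uniformly in $u$ and $\varphi$. We may therefore move the contour in $I_j$ to $\operatorname{Im}z=v$. Integrating the bound over $y$, and then over $x$, gives
$$\int|I_j(y)|\,dy\le\exp\big(b+v^2/(2s^2)-2j\omega v/3\big).$$
The total variation distance is at most twice the sum of these bounds over $j\ge1$. Since $e^{-2\omega v/3}<1/2$, the conclusion follows. ∎

*Proof of the lower bounds in Theorem 3.1.* Put
$$\lambda=\frac{L+\ell}2,\qquad\delta=\frac{L-\ell}{L+\ell},\qquad\beta=\sqrt{\lambda/\sigma},\qquad\tau=\frac{\delta}{14}.$$
Take $\xi_t\sim N(0,M^2I/d)$. Let $s=\beta M/\sqrt d$ and $C_0=1+2\beta^2+1/(2s^2)$. Choose the parameters of $\Psi$ as follows.

- For (VG): $\alpha=1$, $v=(\log n)^{1/4}$, $\omega=4v^3$.
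- For (G): $\alpha=0$, $v=(\log n)^{1/2}$, $\omega=\frac32(C_0+2)v$.

Define
$$A=\tau/(\Psi')^2,\qquad p=A\sin\Psi,\qquad J_\pm(x)=\tfrac\lambda2\|x\|^2\pm\sigma p(\beta x_1).\tag{3.2}$$

We first verify (J). Throughout the strip $|\operatorname{Im}z|\le v$,
$$\max\{1,|\Psi''|,|\Psi'''|\}\le|\Psi'| .$$
This is obvious when $\alpha=0$. When $\alpha=1$, it follows from $\operatorname{Re}\Psi'(x+iu)\ge3v^3+vx^2$, together with $|\Psi''|\le2v|x|+2v^2$ and $\Psi'''=2v$. Consequently
$$|A|\le|A\Psi'|\le\tau,\qquad|A'|\le2|A|,\qquad|A''|\le8|A| .$$
Since
$$p''=\big(A''-A(\Psi')^2\big)\sin\Psi+\big(2A'\Psi'+A\Psi''\big)\cos\Psi,$$
we get $|p''|\le14\tau=\delta$ on $\mathbb R$. Thus $\ell I\preceq\nabla^2J_\pm\preceq LI$.

Next, $p'(0)=\tau/\omega$. So the minimizers of $J_\pm$ lie on the first axis, on opposite sides of the origin. Their norms lie between $\tau/(2\beta\omega)$ and $\tau/((1-\delta)\beta\omega)$. Hence (J) holds for large $n$, and the two minimizers are at least $\tau/(\beta\omega)$ apart.

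It remains to compare the measurements. The contributions of coordinates $2,\dots,d$ to the value and the gradient are independent of those of the first coordinate, and have the same law for both signs. Including them cannot increase total variation, so we may take $d=1$.

With $X=\beta(\theta_t+\xi_t)$, the (VG) measurements divided by $\sigma$ have the two forms in Lemma 3.4, where
$$F(z,\varphi)=\Big(\tfrac12z^2+A\sin\varphi,\ \ \beta\big(z+A'\sin\varphi+A\Psi'\cos\varphi\big)\Big).$$
For (G), delete the first component. The imaginary parts of the two components are bounded by $|xu|+1$ and $2\beta v$. So in both cases Lemma 3.4 applies with $b=(1+2\beta^2)v^2$. For large $n$, it bounds the total variation distance for one measurement by
$$4\exp(C_0v^2-2\omega v/3)\le4n^{-2}.$$
Lemma 2.2 now gives $e_n\ge\tau/(2\beta\omega)$, which is the required bound in both cases. ∎

## 4. Exact Readings and Unbounded Variance

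### 4.1. Convergence Theorems

We now study (V0). Assume that $M_t\ge1$ for all $t$, and define
$$r_n=\Big(\sum_{t=1}^nM_t^{-(d+2)}\Big)^{-1/(d+2)}.$$
No monotonicity or other regularity of $\{M_t\}$ is required.

**Theorem 4.1.** *There are constants $c,C>0$, depending only on $L/\ell$, such that for all $d$ and $n$,*
$$c\min\{1,r_n\}\le e_n(\mathrm{V0})\le C\min\{1,r_n\}.$$

**Corollary 4.2.** *In model (V0), the following are equivalent.*

1. *Some algorithm produces estimates $\hat\theta_n\to\theta^*$ almost surely, for every $J$ satisfying (J) and all error laws satisfying (N1).*
2. *$\sum_{t=1}^\infty M_t^{-(d+2)}=\infty$.*

For constant variance the rate is $n^{-1/(d+2)}$. Compared with an error in the reading alone, an error in the argument alone is thus less harmful when $d=1$, equally harmful when $d=2$, and more harmful when $d\ge3$.

### 4.2. The Upper Bound

The basic estimate is the average of those $\theta_t$ whose reading falls below a threshold. This is an intermittently updated average with a local clock, in the terminology of [9]. With only two moments, however, large errors cannot be ignored, and they seldom produce low readings. We therefore use higher thresholds for more distant query points. The unknown volumes of the corresponding sublevel sets must then be estimated too.

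*Proof of the upper bound in Theorem 4.1.* Within this proof, $C$ denotes absolute constants. Put $K=\sqrt{2L/\ell}$ and $r=8Kr_n$. Let $r_*\le1/4$ be a small absolute constant, to be fixed in Step 5. If $r>r_*$, the estimate $0$ suffices. So suppose that $r\le r_*$. We construct an estimate with error at most $Cr$.

The numbers $(r/M_t)^{d+2}$ are at most $1$, and their sum is $(8K)^{d+2}\ge128(8K)^d$. Split $\{1,\dots,n\}$ into an initial segment $I_0$ and its complement $I$, so that each contributes at least $10(8K)^d$ to this sum.

**Step 1: The thresholds.** For $t\in I_0$, draw $\theta_t$ uniformly from $B(0,4M_t)$. Since $\|\xi_t\|\le2M_t$ with probability at least $3/4$,
$$\Pr\{\|\theta_t+\xi_t-\theta^*\|\le r/K\}\ge\tfrac34\big(r/(4KM_t)\big)^d .$$
These events are independent, and their probabilities sum to at least $15$. Thus, except with probability $e^{-15}$, the smallest reading $\hat J$ lies in $[J^*,J^*+\ell r^2/4]$. We condition on such a value of $\hat J$.

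For $j\ge0$, put $\rho_j=8^jr$ and $y_j=\hat J+\ell\rho_j^2/4$. Let $A_j=\{x:J(x)\le y_j\}$ and $v_j=|A_j|$. By (1.2),
$$B(\theta^*,\rho_j/K)\subseteq A_j\subseteq B(\theta^*,\rho_j).\tag{4.1}$$

**Step 2: The remaining queries.** Define
$$S=\sum_{t\in I}(r/M_t)^{d+2},\qquad N=\sum_{t\in I}(r/M_t)^d,\qquad\eta=\sqrt{S/N}\le r .$$
Define also the probability weights $w_t=(r/M_t)^{d+2}/S$ and $w'_t=(r/M_t)^d/N$ on $I$. By the Cauchy–Schwarz inequality,
$$\sum_tw'_t\,r/M_t\le\eta,\qquad\sum_tw_tM_t\le r/\eta .\tag{4.2}$$
For $t\in I$, query $\theta_t=M_tV_t$, where the $V_t$ are independent with density
$$q=\sum_{k\ge0}\frac1{(k+1)(k+2)}\,\frac{1_{B(0,2^{k+3})}}{|B(0,2^{k+3})|}.$$
For a bounded function $f$, form the observable quantity
$$T_{t,j}(f)=M_t^d\,1\{Y_t\le y_j\}\,f(V_t)/q(V_t).$$

Let $U_j$ be uniform on $A_j$ and independent of the errors. Put $Z_t=(\theta^*-\xi_t)/M_t$ and $Z_{t,j}=(U_j-\xi_t)/M_t$. Then $E\|Z_t\|^2\le2$ and $\|Z_{t,j}-Z_t\|\le\rho_j/M_t$. Lemma 2.1 gives
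$$ET_{t,j}(f)=v_j\,Ef(Z_{t,j}),\qquad E\|T_{t,j}(f)\|^2=v_jM_t^d\,E\big[(\|f\|^2/q)(Z_{t,j})\big].$$
Suppose $f$ vanishes outside $B(0,8R)$, where $R=2^k$. Then (4.1) and the inequality $(8K)^d\le S$ give
$$E\|T_{t,j}(f)/v_j\|^2\le(k+2)^2\,S\,(RM_t/\rho_j)^d\,E\|f(Z_{t,j})\|^2 .\tag{4.3}$$
If $f$ is $\Lambda$-Lipschitz, then $\|Ef(Z_{t,j})-Ef(Z_t)\|\le\Lambda\rho_j/M_t$. If $f$ is also constant on $B(0,R')$, where $R'\ge2\rho_j/M_t$, Chebyshev's inequality improves this to
$$\|Ef(Z_{t,j})-Ef(Z_t)\|\le\frac{8\Lambda\rho_j}{M_t(R')^2}.\tag{4.4}$$

We use the cutoffs $\chi_R(z)=\min\{1,(2-\|z\|/(4R))_+\}$. The function $\chi_R$ equals $1$ on $B(0,4R)$, vanishes outside $B(0,8R)$, and is $1/(4R)$-Lipschitz. The function $z\chi_R(z)$ is $3$-Lipschitz.

**Step 3: Statistics for the volumes.** Define
$$a_j=\sum_tw'_t\,T_{t,j}(\chi_{8^j}),\qquad P_j=\sum_tw'_t\,E\chi_{8^j}(Z_t),$$
and, for $j\ge1$,
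$$b_j=\sum_tw'_t\,T_{t,j}(\chi_{8^j}-\chi_{8^{j-1}}),\qquad Q_j=P_j-P_{j-1}.$$
Then $0\le b_j\le a_j$. Chebyshev's inequality gives $0\le1-P_j\le64^{-j}/8$ and $0\le Q_j\le8\cdot64^{-j}$.

By (4.3), the variance of $a_j/v_j$ is at most $(3j+2)^2\eta^2$. By the Lipschitz bound and (4.2), its mean is within $\eta$ of $P_j$.

The test function in $b_j$ vanishes on $B(0,8^j/2)$, and $\rho_j/M_t\le8^j/4$. So (4.4) applies to it, and the last factor in (4.3) is at most $32\cdot64^{-j}$. We conclude that
$$E|a_j/v_j-P_j|\le C(j+1)\eta,\qquad E|b_j/v_j-Q_j|\le C(j+1)8^{-j}\eta .\tag{4.5}$$

**Step 4: Statistics for the location.** Let $m$ now denote the least integer with $4^m\ge1/\eta$, and let $m_t=\min\{m,\lfloor\log_4(M_t/r)\rfloor\}$. Put $f_0(z)=z\chi_1(z)$, and $f_j(z)=z(\chi_{4^j}-\chi_{4^{j-1}})(z)$ for $j\ge1$. For $0\le j\le m$, define
$$c_j=\sum_{t:\,m_t\ge j}w_tM_t\,T_{t,j}(f_j),\qquad\bar c_j=\sum_{t:\,m_t\ge j}w_tM_t\,Ef_j(Z_t).$$

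For $1\le j\le m_t$, the function $f_j$ is $6$-Lipschitz and vanishes on $B(0,4^j)$, while $\rho_j/M_t\le2^j\le4^j/2$. In particular, $\|f_j(Z_{t,j})\|\le2\|Z_t\|$. Also $\|f_0\|\le8$.

Now use (4.3) and the identity $w_tSM_t^{d+2}=r^{d+2}$. They show that the variance of $c_j/v_j$ is at most $C(j+1)^22^{-jd}r^2$. Its mean is within $C2^{-j}r$ of $\bar c_j$, by (4.4) when $j\ge1$ and by the Lipschitz bound when $j=0$. Hence
$$E\|c_j/v_j-\bar c_j\|\le C(j+1)2^{-j/2}r .\tag{4.6}$$

The $f_j$ telescope, and $\theta^*=\sum_tw_tM_tEZ_t$. Moreover $E[\|Z_t\|1\{\|Z_t\|>R\}]\le2/R$, and $4^{-m_t}\le\eta+4r/M_t$. Together with (4.2), these facts give
$$\|\bar c_j\|\le2\cdot4^{-j}r/\eta,\qquad\Big\|\theta^*-\sum_{j=0}^m\bar c_j\Big\|\le\frac12\sum_tw_tM_t4^{-m_t}\le3r .\tag{4.7}$$

**Step 5: The estimate.** Return
$$\hat\theta_n=\sum_{j=0}^m\lambda_jc_j,\qquad\lambda_j=\frac1{a_j}\prod_{i=j+1}^m\Big(1-\frac{b_i}{a_i}\Big),$$
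or return $0$ if one of $a_0,\dots,a_m$ vanishes. The number $\lambda_j$ is an estimate of $1/v_j$.

By (4.5), (4.6) and Markov's inequality, with probability at least $7/8$ we have both
$$\sum_{j=0}^m2^{-j}\Big|\frac{a_j}{v_j}-P_j\Big|+\sum_{j=1}^m\Big|\frac{b_j}{v_j}-Q_j\Big|\le C\eta\quad\text{and}\quad\sum_{j=0}^m\Big\|\frac{c_j}{v_j}-\bar c_j\Big\|\le Cr .$$
Since $2^m\eta\le2\sqrt\eta\le2\sqrt{r_*}$, we can fix $r_*$ so that $a_j/v_j\ge1/2$ for all $j\le m$ on this event. Then
$$\sum_{j=1}^m\Big|\frac{b_j}{a_j}-\frac{Q_j}{P_j}\Big|\le\sum_{j=1}^m\Big(2\Big|\frac{b_j}{v_j}-Q_j\Big|+3Q_j\Big|\frac{a_j}{v_j}-P_j\Big|\Big)\le C\eta .$$
We have $\prod_{i=j+1}^m(1-Q_i/P_i)=P_j/P_m$ and $1-P_m\le\eta$. All factors in this product and in the one defining $\lambda_j$ lie in $[0,1]$. So the latter product is within $C\eta$ of $P_j$. It follows that $0\le\lambda_jv_j\le2$ and $|\lambda_jv_j-1|\le C2^j\eta$. By (4.7),
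$$\|\hat\theta_n-\theta^*\|\le2\sum_j\|c_j/v_j-\bar c_j\|+C\sum_j2^j\eta\,\|\bar c_j\|+3r\le Cr .$$
The total probability of failure is at most $1/8+e^{-15}<1/4$. ∎

### 4.3. The Lower Bound

We translate the small sublevel sets of a quadratic without changing their volumes. The following estimate controls the effect on the measurements.

**Lemma 4.3.** *Let $p$ be the density of $N(\theta,M^2I/d)$, and let $B=B(0,r)$ with $r\le M$. Then, with $C_1=e^{15}$,*
$$r^2|B|\,\frac{\sup_B\|\nabla p\|^2}{\inf_Bp}\le(C_1r/M)^{d+2}.$$

*Proof.* Put $a=\|\theta\|/M$. On $B$ we have $(a-1)_+\le\|x-\theta\|/M\le a+1$. Also $|B|\le(2\pi e/d)^{d/2}r^d$ and $(a+1)^2\le e^{2ad}$. So the left side is at most
$$(r/M)^{d+2}\,d^2e^{d/2}\exp\Big(d\big[2a+\tfrac12(a+1)^2-(a-1)_+^2\big]\Big).$$
The expression in square brackets never exceeds $12$, and $d^2\le e^{2d}$. ∎

*Proof of the lower bound in Theorem 4.1.* Take $\xi_t\sim N(0,M_t^2I/d)$ and $r=\min\{1,r_n\}/(2C_1)$. Fix a smooth $h:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$, equals $0$ on $[3/4,\infty)$, and has $|h'|\le3$. For $0<\tau\le1/16$, put $s(u)=\tau rh(u/r)$.

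The map $u\mapsto u-\|x-s(u)\mathbf e\|$ is strictly increasing, so it has a unique zero $D(x)\ge0$. Moreover,
$$\{x:D(x)\le u\}=B(s(u)\mathbf e,u).$$
With $\lambda=(L+\ell)/2$, define $J_0(x)=\lambda\|x\|^2/2$ and $J_1(x)=\lambda D(x)^2/2$. Their minimizers are $0$ and $\tau r\mathbf e$.

We claim that $\|\nabla^2(D^2/2)-I\|\le C\tau$ in operator norm, with $C$ absolute. By scaling, take $r=1$. The second derivative at $x$ in a direction $y$ depends only on the restriction of $D$ to the span of $\mathbf e,x,y$. That restriction is the same construction in dimension at most three, so it suffices to treat $d\le3$.

Now $D(x)=\|x-\tau\mathbf e\|$ near $B(0,1/8)$, and $D(x)=\|x\|$ for $\|x\|\ge3/4$. On the compact shell $1/8\le\|x\|\le1$, the implicit function theorem shows that $D$ is jointly smooth in $x$ and $\tau\in[0,1/16]$. At $\tau=0$ it equals $\|x\|$. This proves the claim. We can therefore fix $\tau$, depending only on $L/\ell$, so that $J_1$ satisfies (J).

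Fix a query point $\theta$, and let $p$ be the density of $\theta+\xi_t$. Under $J_1$, the distribution function of $\sqrt{2Y_t/\lambda}$ at $u$ is $\int_{B(0,u)}p(x+s(u)\mathbf e)\,dx$. Its density is
$$p_1(u)=\int_{\|x\|=u}p(x+s(u)\mathbf e)\,dS+s'(u)\int_{B(0,u)}\partial_1p(x+s(u)\mathbf e)\,dx ,$$
where $dS$ is surface measure, or counting measure if $d=1$. The density $p_0$ under $J_0$ is obtained by setting $s=0$.

The two densities agree for $u\ge3r/4$. For smaller $u$, all the points involved lie in $B=B(0,r)$. Writing $\Sigma(u)=d|B(0,1)|u^{d-1}$, we obtain
$$|p_1(u)-p_0(u)|\le4\tau r\,\Sigma(u)\sup_B\|\nabla p\|,\qquad p_0(u)\ge\Sigma(u)\inf_Bp .$$
By Lemma 4.3, $\chi^2(p_1,p_0)\le(C_1r/M_t)^{d+2}$. The sum of these bounds over $t\le n$ is at most $2^{-(d+2)}\le1/8$. Lemma 2.2 gives $e_n\ge\tau r/2$. ∎

*Proof of Corollary 4.2.* Suppose the series diverges. Divide time into stages $k=1,2,\dots$, where stage $k$ consists of $2k+1$ consecutive blocks, each contributing at least $k^{d+2}$ to the series. Apply the algorithm of Theorem 4.1 independently to each block. Report the coordinatewise median of the estimates from the last completed stage.

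By Hoeffding's inequality, more than half of the estimates in stage $k$ are within $C/k$ of $\theta^*$, except with probability $e^{-k/4}$. In that case the median is within $C\sqrt d/k$. The Borel–Cantelli lemma gives almost sure convergence.

Suppose the series converges. Construct $J_0,J_1$ as above, with $\lim_nr_n>0$ in place of $r_n$. Lemma 2.2 applies to this fixed pair for every $n$. So no algorithm converges to the minimizer, even in probability, for both functions. ∎

## 5. Applications to Fixed Point Problems

As in [9], let $g:\mathbb R^d\to\mathbb R^d$ be a contraction in the $\ell_\infty$-norm, with a given constant $\gamma\in(0,1)$. Suppose its fixed point satisfies $\|\theta^*\|\le1$, and put $f(x)=g(x)-x$. Without errors in the argument, measuring $g$ is equivalent to measuring $f$. With such errors, the equivalence fails.

**Theorem 5.1.** *Suppose that (N1) holds with $M_t=M>0$, and define the minimax error over all such maps $g$.*

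1. *If $Y_t=f(\theta_t+\xi_t)+\zeta_t$ and (N2) holds, then $e_n=\Theta((\log n)^{-1/2})$.*
2. *If $Y_t=g(\theta_t+\xi_t)$, then $e_n\ge\frac\gamma2\min\{1,M/\pi\}$ for every $n$.*

*Proof.* The map $f$ satisfies (1.3) with constants $(1-\gamma)/\sqrt d$ and $2\sqrt d$. So the upper bound for (G) applies. For the lower bound, use the functions (3.2) for model (G), with $\ell=1-\gamma$ and $L=1+\gamma$. The maps $g_\pm(x)=x-\nabla J_\pm(x)$ depend only on $x_1$, take values on the first axis, and are $\gamma$-Lipschitz. Their residuals are $-\nabla J_\pm$. This proves Item 1.

For Item 2, put $\omega=\max\{1,\pi/M\}$ and $g_\pm(x)=\pm\gamma\omega^{-1}\cos(\omega x_1)\mathbf e$. Let $\xi_t$ be uniform on the segment joining $\pm(\pi/\omega)\mathbf e$. The law of $Y_t$ then depends neither on $\theta_t$ nor on the sign. The fixed points are $\pm(z/\omega)\mathbf e$, where $z=\gamma\cos z\in[\gamma/2,\gamma]$. Now apply Lemma 2.2. ∎

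## 6. Conclusions and Problems for Future Research

We have determined how accurately a minimizer can be located when errors enter the argument of the objective function. With exact readings of the value and bounded variance, the rate is polynomial, and a single series decides whether growing variances can be tolerated. With Gaussian reading errors as well, the rates are logarithmic, and values are more informative than gradients.

Several questions remain open. One is to find the rates under higher smoothness, and the limit, if it exists, of $(\log n)^{3/4}e_n(\mathrm V)$. Another is whether the rate $(\log n)^{-3/4}$ can be attained when $\sigma$ is unknown. Finally, the errors in [9] may have a bias that tends to zero. It would be useful to extend Corollary 4.2 to that setting.
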